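# A Factorial Lower Bound for Sequential Monte Carlo Sampling of Redistricting Plans

Claude

*Autonomous unpublished manuscript*

## Abstract

The Sequential Monte Carlo (SMC) algorithm of McCartan and Imai is widely used to generate redistricting plans. It converges as the number of particles grows, but the convergence theorem does not say how many particles a map with $n$ districts needs. We show that the answer can be essentially $n!$. We study the basic form of the algorithm, which corrects for the order of the districts at the end, on a family of long rectangular grids with unit populations. The target is the default spanning tree distribution, the population tolerance is any fixed number in $(0,1/4]$, and the district size may be as large as any fixed power of $n$. Under the target, almost all districts run straight across the map. With at most $(n!)^\beta$ particles, where $1/2\le\beta<1$, the algorithm with high probability either stalls or returns only plans in which at most a fraction $\beta+o(1)$ of the districts do so. When the district size is $n^{o(1)}$, the threshold is sharp: $(n!)^{1+\varepsilon}$ particles suffice for every fixed $\varepsilon>0$. In that regime, applying the order correction at every step lowers the requirement to $(n!)^\varepsilon$. In contrast, an exact refresh of the particles from the basic algorithm's own intermediate target leaves the lower bound intact.

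## 1 Introduction

Courts and researchers often judge a legislative map by comparing it with a random sample of lawful alternatives. The comparison is informative only if the sample represents a stated distribution. It therefore matters how much computation a sampler needs before it reaches that distribution.

The SMC algorithm of McCartan and Imai (2023) maintains $S$ partial plans, or particles. At each step it resamples them and cuts one new district from a random spanning tree of the unassigned region, which must remain connected. A plan $\xi$ can be built in a number $\psi(\xi)$ of different orders, and the final weights divide by this number. The authors prove a central limit theorem as $S\to\infty$ on a fixed map. One would like to improve it to a guarantee for a sample size that grows moderately with the number of districts $n$, at least on simple maps.

The closest earlier work is by Cannon, DeFord, and Duchin (2024). They bound the expected number of surviving ancestors, document heavy repetition on real maps, observe that $\psi$ varies widely, and ask what the limit theorem guarantees. Their bounds concern the genealogy of the sample and not its distance from the target. O'Sullivan, Imai, and McCartan (2026) generalize the algorithm and remove the need for $\psi$, again with asymptotic guarantees. Other negative results concern different samplers or the general sampling problem, and use specially constructed graphs or starting states (Najt et al., 2019; Charikar et al., 2022; Gold, 2026). The sample size needed for importance sampling is well understood (Chatterjee and Diaconis, 2018), but that theory does not cover repeated resampling, which can amplify rare events. We know of no earlier superexponential lower bound for this sampler on rectangular grids.

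We show that on long rectangular grids the algorithm needs $(n!)^{1-o(1)}$ particles. It fails on the mean of a bounded shape statistic. Moreover, it fails because no typical plan is drawn at all, so no choice of final weights can repair the sample. The bound holds for districts of up to polynomial size. For districts of size $n^{o(1)}$ we prove a matching upper bound. On some of these grids the algorithm needs far more particles than there are plans.

The reason is geometric. A typical district runs across the map, so it can be removed only at one of the two ends of the unassigned region. A district that stops just short of one side is very unusual under the target, but it can be removed anywhere. The algorithm is thus offered about $n$ wrong moves for every right one. Most of our work goes into showing that this imbalance persists on fine grids and that resampling cannot overcome it.

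Our results have limits. They are asymptotic in $n$ and give no sample size for any actual state. The lower bound concerns Algorithm 2 of McCartan and Imai (2023), the subject of their limit theorem. It does not cover the generalized algorithm, or the software variant described in their appendix, which spreads $\psi$ over the iterations. Indeed, we prove that a correction of that kind removes the factorial cost when districts have size $n^{o(1)}$.

Section 2 describes the maps and the algorithm. Section 3 states the bounds, and Section 4 presents the estimates behind them. Section 5 concludes. Proofs are in the appendices.

## 2 Sampling Plans on a Long Rectangular Map

### 2.1 The Setup

Let $G=(V,E)$ be the grid with $W$ rows and $\kappa Wn$ columns, where every vertex has population one. The ideal district size is $s=\kappa W^2$, and $m=|V|=ns$. The integers $W$ and $\kappa$ depend on $n$, and $\kappa$ is a multiple of 10. Throughout, we assume that as $n\to\infty$,

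$$W\to\infty,\qquad W\le n^{O(1)},\qquad \log\log n=o(\kappa),\qquad \kappa=o(\log n).\tag{1}$$

Fix a tolerance $D\in(0,1/4]$. A *plan* $\xi$ is an unlabeled partition of $V$ into $n$ connected districts with sizes in $[(1-D)s,(1+D)s]$. All statements are for sufficiently large $n$. Error terms may depend on the sequences in (1) and on fixed parameters such as $D$ and $\varepsilon$, and are uniform in everything else.

### 2.2 The Target Distribution

Write $\tau(\cdot)$ for the number of spanning trees, and identify vertex sets with their induced subgraphs. The target is

$$\pi(\xi)=\frac1{Z_\pi}\prod_{V'\in\xi}\tau(V'),$$

where $Z_\pi$ is the normalizing constant. This is the default choice $\rho=1$, $J=0$ of McCartan and Imai (2023).

A district is *crossing* if it meets both the top and bottom rows. It is a *band* if it contains every column that it meets, except possibly the leftmost $\kappa W/5$ and the rightmost $\kappa W/5$ of them. The remaining columns form its *core*. A district meets at least $3\kappa W/4$ columns, so the core is nonempty and every band is crossing.

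**Proposition 1.** *For every fixed $\varepsilon>0$, a plan drawn from $\pi$ has at least $(1-\varepsilon)n$ bands with probability tending to one.*

### 2.3 The Algorithm

A *history* of length $t\le n-1$ is a sequence $x=(V_1,\dots,V_t)$ of disjoint sets with the following property. For each $i\le t$, both $V_i$ and the remainder $R_i=V\setminus(V_1\cup\dots\cup V_i)$ are connected, and

$$\big||V_i|-s\big|\le Ds,\qquad \big||R_i|-(n-i)s\big|\le(n-i)Ds.\tag{2}$$

These are the algorithm's population checks. For $i\le n/2$, the second follows from the checks on $V_1,\dots,V_i$. A history of length $n-1$ is *complete*, and its remainder is the last district. Each plan $\xi$ arises from $\psi(\xi)$ complete histories.

Let $x_i$ be the prefix of $x$ of length $i$, and let $x^-=x_{t-1}$. Put $g=W^{5/4}$, and let $\ell(x)$ be the number of edges between $V_t$ and $R_t$, divided by $g$. This scaling has no effect on the algorithm. Set $\ell(\varnothing)=1$ and

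$$\gamma(x)=\frac{\tau(R_t)\prod_{i\le t}\tau(V_i)}{\tau(G)},\qquad r(x)=\ell(x)\frac{\gamma(x)}{\gamma(x^-)},\qquad \omega(x)=\ell(x)^{-\alpha},$$

where $\alpha\in(0,1]$ is the algorithm's tuning parameter.

As in McCartan and Imai (2023), we assume that the number $k_i$ of candidate edges at step $i$ is at least the largest possible number of balanced edges. By their Lemma 1, splitting $y^-$ then produces $y$ with probability $gr(y)/k_i$. At the last split we order the two pieces by a fair coin, which changes neither the plan nor its weight.

The algorithm draws parents with weights $\omega$ and splits them until it has $S$ valid children. (Step (b) of their Algorithm 2 is printed with a product of all earlier weights. We drop each factor once it has been used for resampling, as their final weights in step (c) require.) Let $N_t(x)$ count the particles equal to $x$ after step $t$, with $N_0(\varnothing)=S$. Given the past, the next generation consists of $S$ independent draws from

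$$p_{t+1}(y)=\frac{N_t(y^-)\,\omega(y^-)\,r(y)}{\Lambda_t},\tag{3}$$

where $\Lambda_t$ is the normalizing constant. If $\Lambda_t=0$, the algorithm never terminates. We then say that it *stalls*, and set all later counts to zero.

Define $\nu(\varnothing)=1$ and $\nu(y)=\nu(y^-)\omega(y^-)r(y)$. Then $\nu(x)=\gamma(x)\ell(x)\prod_{i<t}\ell(x_i)^{1-\alpha}$, so

$$\gamma(x)\prod_{i=1}^t\min\{1,\ell(x_i)\}\ \le\ \nu(x)\ \le\ \gamma^+(x):=\gamma(x)\prod_{i=1}^t\big(1+\ell(x_i)\big).\tag{4}$$

For a complete history $y$ with plan $\xi$, put $\tilde\pi(y)=\pi(\xi)/\psi(\xi)$. The final weight of $y$ is proportional to $\tilde\pi(y)/\nu(y)$, where we take $\psi$ to be computed exactly.

## 3 The Required Number of Particles

### 3.1 The Lower Bound

The following is our main result.

**Proposition 2.** *Consider the maps and algorithm of Section 2, and fix $\varepsilon>0$.*

*(a) Suppose $S\le(n!)^\beta$ for a fixed $\beta\in[1/2,1)$. With probability tending to one, the algorithm either stalls or returns only plans with at most $(\beta+\varepsilon)n$ bands.*

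*(b) Suppose $(n!)^{\beta_0}\le S\le(n!)^\beta$ for fixed $0<\beta_0\le\beta<1$. With probability tending to one, the algorithm terminates, and every plan it returns has at most $(\beta+\varepsilon)n$ crossing districts.*

Compare this with Proposition 1. With at most $(n!)^{1-\varepsilon}$ particles, the algorithm with high probability either stalls or returns a sample at total variation distance $1-o(1)$ from $\pi$, whatever final weights are used. With at most $\sqrt{n!}$ particles, it either stalls or estimates the mean fraction of bands as at most $1/2+o(1)$, while the true value is $1-o(1)$.

A plan is determined by its cut edges, so there are at most $4^m$ plans. Condition (1) allows $\kappa W^2=o(\log n)$, in which case $4^m=(n!)^{o(1)}$. The algorithm then needs more particles than any fixed power of the number of plans.

The proof also applies to any resampling weights satisfying $n^{-o(1)}\le\omega\le n^{o(1)}$. When $W=n^{o(1)}$, this includes carrying the unused part of each weight forward to later steps.

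### 3.2 The Upper Bound

To locate the source of the cost, we also consider correcting for order at every step. Let $\psi_0(x)$ be the number of histories with the same set $\{V_1,\dots,V_t\}$ as $x$. The *stepwise-corrected algorithm* uses $\omega(\varnothing)=1$ and

$$\omega(x)=\frac{\psi_0(x^-)}{\psi_0(x)\,\ell(x)}$$

in (3), with $\nu$ and the final weights defined accordingly. This is a version of an idea in the appendix of McCartan and Imai (2023).

**Proposition 3.** *Consider the maps of Section 2. Fix $\varepsilon>0$, and let $h=h_n$ be statistics of plans with $|h|\le1$. Suppose that either*

*(a) the algorithm of Section 2.3 is run with $S\ge(n!)^{1+\varepsilon}W^{4n}$, or*

*(b) the stepwise-corrected algorithm is run with $S\ge(n!)^{\varepsilon}W^{4n}$.*

*Then the algorithm terminates with probability tending to one, and the error in its weighted estimate of $\mathbb E_\pi h$ tends to zero in probability.*

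If $W=n^{o(1)}$, then $W^{4n}=(n!)^{o(1)}$. The basic algorithm then has the sharp threshold $(n!)^{1+o(1)}$, and the timing of the correction accounts for the whole factorial.

### 3.3 Refreshing the Particles

McCartan and Imai (2023) ask whether Markov chain moves between the splits could counteract the collapse of the sample. Their intermediate target $\pi_t$ is the distribution on histories of length $t$ proportional to $\gamma$. Perfectly mixed moves for $\pi_t$ would remove all shared ancestry. They would not remove the factorial cost.

**Proposition 4.** *Consider the maps of Section 2. Fix $\beta\in[0,1)$ and $\varepsilon>0$, and let $S\le(n!)^\beta$. Suppose that before the last split, the particles are replaced by $S$ exact draws from $\pi_{n-2}$. With probability tending to one, no plan with more than $(\beta+\varepsilon)n$ crossing districts is returned.*

## 4 The Source of the Factorial Cost

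### 4.1 Two Kinds of Split

The *mass* of a split of a connected set $R$ into connected parts $V'$ and $R'$ is $\tau(V')\tau(R')/\tau(R)$. Thus $\gamma(x)$ is the product of the masses of the splits in $x$. Figure 1 shows the two kinds of split that we compare.

```
AAAABBBBCCCCDDDDEEEE        RRRRRRRRRRRRRRRRRRRRR
AAAABBBBCCCCDDDDEEEE        RAAAARBBBBRCCCCRDDDDR
AAAABBBBCCCCDDDDEEEE        RAAAARBBBBRCCCCRDDDDR
AAAABBBBCCCCDDDDEEEE        RAAAARBBBBRCCCCRDDDDR
```

*Figure 1. Bands (left) must be removed from the ends. Districts under arches (right) can be removed in any order, because the remainder R stays connected.*

**Lemma 1.** *Fix $\delta\in(0,1/4]$. There is a number $\mu=n^{-o(1)}\le1$ such that the following holds for every connected $R\subseteq V$.*

*(a) Suppose $R$ contains $6W$ consecutive columns. The splits that cut only edges within these columns, and put the first column on one side and the last on the other, have total mass at least $3/4$.*

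*(b) Suppose $R$ contains $\kappa W$ consecutive columns. There is a family of splits, called arches, of total mass at least $\mu$. In each, $V'$ lies within these columns and avoids the first $6W$ of them, $(1-\delta)s\le|V'|\le s$, and the number of cut edges is between $g/\log^3n$ and $g\log^3n$.*

The proof represents cuts by loop-erased walks in the dual graph and steers the walks through small boxes, following Cannon, Pegden, and Tucker-Foltz (2024).

For a probability measure $P$ on complete histories, write $P(x)$ for the probability of beginning with $x$. Removing arches in random order gives the next lemma.

**Lemma 2.** *For every fixed $\eta>0$, there is a probability measure $P$ on complete histories such that $P(x)\le n^{-t+\eta n}\min\{\gamma(x),\nu(x)\}$ for every $t$ and every history $x$ of length $t$.*

### 4.2 Spanning Forests and Crossing Districts

Upper bounds need care, since losing a power of $W$ per district could cancel the factor $n!$. The following comparison loses only logarithms. Let $\mathcal F_k$ be the set of spanning forests of $G$ with $k$ components, each of size at least $s/2$. Let $T$ be a uniform spanning tree of $G$.

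**Lemma 3.** *For $1\le k\le n$ and $\mathcal A\subseteq\mathcal F_k$,*

$$\frac{|\mathcal A|}{\tau(G)}\le(\log n)^{2n}\,\Pr(T\text{ contains a member of }\mathcal A).$$

We use it to show that each crossing district costs a factor of about $n$.

**Lemma 4.** *The sum of $\gamma^+(x)$ over the histories of length $t$ in which at least $j$ of $V_1,\dots,V_t$ are crossing is at most $n^{t-j+o(n)}$.*

### 4.3 The Effect of Resampling

Put $\hat Z_t=\prod_{i<t}(\Lambda_i/S)$, and $\hat\nu(x)=\hat Z_tN_t(x)/S$ for $x$ of length $t$. Induction on (3) gives

$$\mathbb E\hat\nu(x)=\nu(x),\qquad \mathbb E\hat Z_t=Z_t:=\sum_{x\text{ of length }t}\nu(x).\tag{5}$$

For large $S$ we use a truncated form of the usual martingale estimate for particle systems (Del Moral, 2004). It holds for any positive resampling weights.

**Lemma 5.** *Let $P$ be a probability measure on complete histories with $P(x)\le M\nu(x)/Z_t$ for every $t$ and every $x$ of length $t$. For $|h|\le1$, define $\hat P(h)=\sum_y\hat\nu(y)h(y)P(y)/\nu(y)$, summing over complete histories. Then for $u>0$,*

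$$\Pr\big(|\hat P(h)-\mathbb E_Ph|>u\big)\le\frac1n+\frac{n^3M}{Su^2}.$$

For small $S$, the particles need not resemble any intermediate target, and a different argument is required. A history that leads to many bands must leave long stretches of the map untouched. Its own children can place arches in those stretches. We compare its lineage with these competitors and show that it dies out.

**Lemma 6.** *Fix $\varepsilon\in(0,1/2)$. If $S\le(n!)^{\varepsilon^2/24}$, the probability that some returned plan has more than $(1/2+\varepsilon)n$ bands tends to zero.*

## 5 Concluding Remarks

No general finite-sample guarantee for the basic SMC algorithm can use only $(n!)^{1-\varepsilon}$ particles, even on rectangular grids with equal populations and the default target. The factor $\psi$ can correct the weights of the plans that were drawn, but on these maps the typical plans are lost long before it is applied.

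Two questions remain. The restriction $\beta\ge1/2$ in Proposition 2(a) arises because the check on the remainder in (2) can exclude our arches after step $n/2$, and we do not know whether it is needed. We also have not determined the true cost of the stepwise-corrected algorithm on these maps.

## A Proofs of Lemmas

We use four known facts. The letters $c$ and $C$ denote positive constants.

**(F1)** The duals of the edges missing from a uniform spanning tree of a plane graph form a uniform spanning tree of the dual. A *branch* is the path in this tree from a face to the outer face. Branches can be generated in any order by loop-erasing random walks stopped on hitting the part already built (Wilson, 1996; Lyons and Peres, 2016).

**(F2)** The edges of a uniform spanning tree are negatively associated. If $H'$ is obtained from $H$ by identifying vertices, their uniform spanning trees can be coupled so that $T_{H'}\subseteq T_H$ (Feder and Mihail, 1992; Lyons, 2003).

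**(F3)** Identifying two vertices multiplies $\tau$ by the effective resistance between them. Effective resistance is a metric, and it cannot increase when edges are added or vertices are identified (Lyons and Peres, 2016). In the $W\times W$ grid it is at most $C\log W$ (Chandra et al., 1996).

**(F4)** Let $|\zeta|$ be the length of the loop erasure of a simple random walk from $z$, stopped on leaving a finite set $U\subset\mathbb Z^2$. If $U$ and its complement are connected, and every point of $U$ is within distance $d$ of the complement, then $\mathbb E\exp(c|\zeta|/d^{5/4})\le2$. If $U$ contains the ball of radius $d$ about $z$, then $\Pr(|\zeta|<d^{5/4}/u)\le Ce^{-c\sqrt u}$. These are Theorems 1.1 and 1.2 of Barlow and Masson (2010), combined with the fact that the mean length in a ball of radius $d$ has order $d^{5/4}$ (Lawler, 2014; see Barlow et al., 2017, equation (1.1)).

### A.1 Proof of Lemma 1

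Number the given columns $1,\dots,L+1$. Identify the unit squares between them with $U=\{1,\dots,L\}\times\{1,\dots,W-1\}$, where $(a,y)$ lies between columns $a,a+1$ and rows $y,y+1$. Heights $0$ and $W$ belong to the outer face of $R$.

Let $\zeta$ be a self-avoiding path from $(a,1)$ that stays in $U$ until its last step, and ends at height $0$ or $W$ at a point other than $(a,0)$. Adding the dual edge below $(a,1)$ gives a cycle in the dual of $R$, and hence a split of $R$ into two connected parts. The mass of this split is the probability that a uniform spanning tree of $R$ contains the bottom edge of $(a,1)$ and no other cut edge. Equivalently, it is the probability that $\zeta$ is the dual branch from $(a,1)$. By (F1), keeping only the walks that stay in $U$ until their last step,

$$\text{mass}\ \ge\ \Pr\big(\text{the walk from }(a,1)\text{, stopped on leaving }U\text{, has loop erasure }\zeta\big).\tag{6}$$

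Next, start a walk at height $y$ and stop it at height $0$ or $H$, where $0<y<H\le W$. The difference of its squared horizontal and vertical displacements is a martingale. The final horizontal displacement therefore has second moment $y(H-y)$. By Doob's inequality, the horizontal displacement ever reaches $2W$ with probability at most

$$\frac{y(H-y)}{4W^2}\le\frac{\min\{y,H-y\}}{4H}.$$

Call the walk *narrow* if this does not happen. The gambler's ruin formula gives

$$\Pr(\text{narrow, ends at }H)\ge\frac{3y}{4H},\qquad \Pr(\text{narrow, ends at }0)\ge\frac{3(H-y)}{4H}.\tag{7}$$

For (a), use narrow walks from $(a,1)$ to height $W$, with $2W<a\le3W$. Each of these $W$ starting points contributes at least $3/(4W)$. Distinct loop erasures give distinct splits, so (6) proves the claim.

For (b), we have $L=\kappa W-1$. Put $b=\lfloor\delta W/7\rfloor$ and $H=W-4b$. Start from $(a,1)$ with $9W<a\le10W$, and require three stages.

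1. The walk is narrow and reaches height $H$ before height $0$. This has probability at least $3/(4W)$.
2. The walk repeatedly runs to the boundary of the square of radius $b$ centered at its current position. Each time, it arrives on the right side, in a half of that side that keeps its height in $[H-b,H+b]$. By symmetry, each repetition succeeds with probability at least $1/8$. The stage ends when the horizontal coordinate is at least $L-4W$, after at most $\kappa W/b$ repetitions.
3. From there the walk is narrow and reaches height $0$ before height $W$. This has probability at least $b/W$.

These walks stay in $U$ until their last step. Summed over $a$, their probability is at least

$$\frac{3b}{4W}\,8^{-\kappa W/b}=e^{-O(\kappa)}=n^{-o(1)}.\tag{8}$$

Their loop erasures run from left to right, so distinct ones give distinct splits.

Let $V'$ be the part that contains the bottom vertices between the two ends of the path. The path has horizontal coordinates strictly between $6W$ and $L-W$, and it cuts no edge of the top row. Hence $V'$ lies in the given columns and avoids the first $6W$, and $|V'|\le s$. Coordinates in $[12W,L-6W]$ are visited only in stage 2, at heights in $[W-6b,W-2b]$. In these columns, the lowest $W-6b$ vertices are joined to the bottom row by uncut edges. Thus

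$$|V'|\ge(\kappa-18)W(W-6b)\ge(1-\delta)s.$$

It remains to control the number of cut edges, which is $|\zeta|+1$. By (F4), it exceeds $g\log^3n$ with probability at most $Ce^{-c\log^3n}$. For the lower tail, realize $\zeta$ as a branch of the uniform spanning tree of $U$ with its exterior identified to one vertex. Each of our paths visits a point $z$ with horizontal coordinate $12W$ and height in $[W-6b,W-2b]$, and so contains the branch from $z$. There are at most $W$ such points, and $U$ contains the ball of radius $b$ about each. By (F4), the probability that any of their branches is shorter than $g/\log^3n$ is at most $CWe^{-c\log^{3/2}n}$.

After summing over the starting points, both errors remain smaller than every fixed power of $1/n$. Discarding these paths therefore retains at least half of (8). ∎

### A.2 Proof of Lemma 2

Fix a small $\theta\in(0,1/2)$. Put $t_1=\lfloor(1-\theta)n\rfloor$ and $\delta=\theta D/4$. Divide the columns into $n$ consecutive *cells* of width $\kappa W$.

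For the first $t_1$ steps, choose uniformly an unused cell among the leftmost $t_1$. Remove an arch in it, chosen with probability proportional to mass. After $i\le t_1$ steps,

$$0\le|R_i|-(n-i)s\le\delta ns\le(n-i)Ds/4,$$

so (2) holds. In particular, $|R_{t_1}|=(n-t_1)s'$ with $s\le s'\le(1+D/4)s$.

Call the first $6W$ columns of each used cell a *gate*. Divide the unused part of the grid into consecutive gates of the same width, ignoring any leftover columns at the right end. Every gate lies in $R_{t_1}$. Each used cell retains at most $\delta s$ vertices, and $6W^2\le\delta s$. So at most $\delta s$ vertices of $R_{t_1}$ lie from the start of one gate to the start of the next.

Hence, for each $1\le j<n-t_1$, there is a gate in which every split from Lemma 1(a) leaves $js'\pm\delta s$ vertices of $R_{t_1}$ on its left. These gates are distinct. Split in them from left to right, choosing each split with probability proportional to mass. The pieces have sizes $s'\pm2\delta s$, so they complete a valid plan. This defines $P$.

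Let $x$ have length $t$, and put $t'=\min\{t,t_1\}$. Since $t_1(t_1-1)\cdots(t_1-t'+1)\ge(t_1/e)^{t'}$,

$$P(x)\le(e/t_1)^{t'}\mu^{-n}(4/3)^n\gamma(x)\le n^{-t+\theta n+o(n)}\gamma(x).$$

If $P(x)>0$, then $\ell\ge1/\log^3n$ at the arch steps, and $\ell\ge1/g$ at the at most $\theta n$ other steps. By (4), $\nu(x)\ge(\log n)^{-3n}g^{-\theta n}\gamma(x)$. Since $g\le n^{O(1)}$, a sufficiently small $\theta$ gives the lemma. ∎

### A.3 Proof of Lemma 3

For a set $A$ of $k$ vertices, let $G/A$ be the graph in which they are identified. Its spanning trees are the spanning forests of $G$ with exactly one vertex of $A$ in each component. A forest in $\mathcal F_k$ arises from at least $(s/2)^k$ sets $A$. The coupling in (F2) therefore gives

$$(s/2)^k|\mathcal A|\le\sum_A\tau(G/A)\Pr(T_{G/A}\in\mathcal A)\le\binom mk\max_A\tau(G/A)\,\Pr(T\text{ contains a member of }\mathcal A).$$

List the vertices of $A$ from left to right, and let $d_i$ be the horizontal distance between the $i$th and the next. Then $\sum_id_i\le\kappa Wn$. By (F3), applied along a chain of $W\times W$ squares, the resistance between these two vertices is at most $C(1+d_i/W)\log W$. Identify the vertices one at a time. The inequality of arithmetic and geometric means gives

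$$\tau(G/A)/\tau(G)\le\big(C(1+\kappa)\log W\big)^n.$$

Finally, $\binom mk(2/s)^k\le(2n)^k/k!\le e^{2n}$, and $\kappa\log W=o(\log^2n)$. ∎

### A.4 Proof of Lemma 4

Let $\operatorname{cut}(F)$ count the edges of $G$ between different components of a forest $F$. We first show that, for $k\le n$,

$$\frac1{\tau(G)}\sum_{F\in\mathcal F_k}\Big(1+\frac{\operatorname{cut}(F)}{gn}\Big)^n\le(\log n)^{O(n)}.\tag{9}$$

Suppose $F\subseteq T$. If a cut edge $e$ is not in $T$, the path in $T$ between its ends uses some $e'\in T\setminus F$. The dual of $e$ then lies on the path in the dual tree between the two faces beside $e'$. Hence $\operatorname{cut}(F)\le n+\Xi$, where $\Xi$ is the largest number of edges in a union of $2n$ dual branches.

Fix $2n$ starting faces and generate their branches in order, using (F1). Each new piece is empty, or is a loop-erased walk in a component of the grid of inner faces with the earlier branches removed. The complement of this component in $\mathbb Z^2$ is connected, because the earlier branches reach the exterior. Every point of the component is within distance $W$ of the complement. Applying (F4) to each piece in turn, and summing over at most $m^{2n}$ choices of faces, we obtain

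$$\Pr(\Xi\ge ugn)\le(2m)^{2n}e^{-cun}.$$

By Lemma 3, the forests with $\operatorname{cut}(F)\le gn\log^2n$ contribute at most $(\log n)^{O(n)}$ to (9). For each integer $u\ge\lfloor\log^2n\rfloor$, those with $u\le\operatorname{cut}(F)/(gn)<u+1$ contribute at most

$$(\log n)^{2n}(u+2)^n(2m)^{2n}e^{-c(u-1)n}\le e^{-cun/2},$$

because $\log m=O(\log n)$. This proves (9).

Now fix a set $\{V_1,\dots,V_t\}$ with at least $j$ crossing districts. These contain disjoint paths from top to bottom, which order them from left to right. When one is removed, the connected remainder lies on one side of its path. It must therefore be the leftmost or the rightmost of the crossing districts of the set that have not yet been removed. A history with this set is thus determined by the positions of the noncrossing districts and one binary choice for each crossing district. There are at most $2^nn^{t-j}$ such histories.

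For each of them, $\gamma(x)\tau(G)$ counts the forests $F\in\mathcal F_{t+1}$ with components $V_1,\dots,V_t,R_t$. Also $\sum_{i=1}^t\ell(x_i)=\operatorname{cut}(F)/g$, so

$$\prod_{i=1}^t\big(1+\ell(x_i)\big)\le\Big(1+\frac{\operatorname{cut}(F)}{gn}\Big)^n.$$

A forest corresponds to at most $n$ sets, according to which component is the remainder. The lemma now follows from (9). ∎

### A.5 Proof of Lemma 5

Put $f(x)=\nu(x)^{-1}\sum_yh(y)P(y)$, where the sum is over complete histories extending $x$. Then $|f(x)|\le P(x)/\nu(x)$. Let $Y_t=\sum_x\hat\nu(x)f(x)$, summing over histories of length $t$.

By (3), the conditional mean of $\hat\nu(y)$ given the previous generations is $\hat\nu(y^-)\nu(y)/\nu(y^-)$. Hence $Y_t$ is a martingale, with $Y_0=\mathbb E_Ph$ and $Y_{n-1}=\hat P(h)$.

Given the generations before $t$, the value $\hat Z_t$ is known. If it is positive, $Y_t$ is $\hat Z_t$ times the average of $f$ over $S$ independent draws from $p_t$. If it is zero, then $Y_t=Y_{t-1}=0$. Using (5),

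$$\mathbb E\big[(Y_t-Y_{t-1})^2\,\mathbf 1\{\hat Z_t\le n^2Z_t\}\big]\le\frac{n^2Z_t}S\sum_x\nu(x)f(x)^2\le\frac{n^2M}S.$$

The truncated increments are still martingale differences, so their sum has second moment at most $n^3M/S$. By (5) and Markov's inequality, the probability that any indicator is zero is at most $1/n$. Chebyshev's inequality completes the proof. ∎

### A.6 Proof of Lemma 6

Put $k=\lfloor\varepsilon n/4\rfloor$. Define the *room* of a history to be the largest number of disjoint intervals of $\kappa W$ whole columns in its remainder. Room never increases along a history. Let $\mathcal H$ be the set of histories of length at most $n/2$ with at least $k$ crossing districts and room at least $2k$.

*Step 1: a complete history with more than $(1/2+\varepsilon)n$ bands has a prefix in $\mathcal H$.* The cores of the bands are disjoint intervals of columns. Each district that is not a band lies in a single gap between consecutive cores, or at an end of the map. So more than $2\varepsilon n-1$ gaps contain no such district.

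Consider the two bands beside one of these gaps. They cover all columns from the start of the left core to the end of the right core. They have at least $3s/2$ vertices in total, of which at most $2s/5$ lie outside these columns. Their union therefore contains $\kappa W$ consecutive columns.

We can choose at least $\varepsilon n-1$ such pairs with no band in common. The first $\lfloor n/2\rfloor$ districts include at least $k$ bands. When the $k$th band is removed, at least $\varepsilon n-1-k\ge2k$ of the chosen pairs remain intact. That prefix belongs to $\mathcal H$.

*Step 2: the competitors.* Put $a_t=2k-1-(t\bmod k)$, so that $k\le a_t<2k$. Let $\mathcal B_t$ consist of the histories of length $t$ with $\ell\le\log^3n$ and room at least $a_t$. On $\mathcal B_t$ we have $\omega\ge1/\log^3n$.

Suppose that $t+1\le n/2$, and that $x$ has length $t$ and room greater than $a_{t+1}$. Apply Lemma 1(b), with $\delta=D$, to each interval of a largest disjoint family. Each arch gives a valid history and lowers the room by at most one. Hence

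$$\sum_{y\in\mathcal B_{t+1}:\ y^-=x}r(y)\ \ge\ \lambda:=\frac{k\mu}{\log^3n}=n^{1-o(1)}.\tag{10}$$

This applies to every proper prefix of a member of $\mathcal H$. Unless $k$ divides $t+1$, it also applies to every member of $\mathcal B_t$.

*Step 3: the comparison.* Let $N_t(\mathcal B_t)$ be the number of particles in $\mathcal B_t$, and define

$$X_t(x)=\frac{N_t(x)}{\max\{1,N_t(\mathcal B_t)\}}.$$

Then $X_0(\varnothing)=1$, and $X_t(x)\ge1/S$ whenever $N_t(x)\ge1$.

Let $y$ be a prefix of length $t+1$ of a member of $\mathcal H$, and put $x=y^-$. Condition on the generations up to $t$. If $N_t(x)=0$, then $X_{t+1}(y)=0$. Otherwise, write $p=p_{t+1}$, and let $N'$ be binomial with parameters $S-1$ and $p(\mathcal B_{t+1})$. Considering each of the $S$ draws in turn gives

$$\mathbb E[X_{t+1}(y)\mid\text{past}]\le Sp(y)\,\mathbb E\frac2{1+N'}\le\frac{2p(y)}{p(\mathcal B_{t+1})}.$$

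By (3) and (10), counting only the children of $x$,

$$p(y)/p(\mathcal B_{t+1})\le r(y)/\lambda.$$

This is always at most $SX_t(x)r(y)/\lambda$. If $N_t(\mathcal B_t)=0$, it is at most $X_t(x)r(y)/\lambda$. If $N_t(\mathcal B_t)\ge1$ and $k$ does not divide $t+1$, we instead count the children of all particles in $\mathcal B_t$, and obtain

$$p(y)/p(\mathcal B_{t+1})\le X_t(x)\,\omega(x)\,r(y)\log^3n/\lambda.$$

In every case,

$$\mathbb EX_{t+1}(y)\le\frac{2\log^3n}{\lambda}\,S^{\mathbf 1\{k\mid t+1\}}\max\{1,\omega(x)\}\,r(y)\,\mathbb EX_t(x).$$

Iterate this inequality, using $\ell\max\{1,\ell^{-\alpha}\}\le1+\ell$. For $x\in\mathcal H$ of length $t$, we find

$$\Pr\big(N_t(x)\ge1\big)\le S\,\mathbb EX_t(x)\le S^{1+n/(2k)}\,n^{-t+o(n)}\,\gamma^+(x).$$

Sum over $x$ and $t$ by Lemma 4. Since $1+n/(2k)\le3/\varepsilon$, the probability that any particle ever belongs to $\mathcal H$ is at most

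$$S^{3/\varepsilon}n^{-k+o(n)}\le n^{-\varepsilon n/8+o(n)}.$$

Together with Step 1, this proves the lemma. ∎

## B Proofs of Propositions

### B.1 Proof of Proposition 1

Apply Lemma 1(a) from left to right, in the $6W$ columns centered at each of the first $n-1$ multiples of $\kappa W$. The resulting districts have sizes $s\pm6W^2$, which are within tolerance because $\kappa\to\infty$. Hence

$$Z_\pi\ge(3/4)^n\tau(G).\tag{11}$$

Divide the columns into *blocks* of width $W$. A block is *open* if $T$ contains a path from top to bottom within it. We claim that each block is open with probability at least $1/2$.

Take $W-1$ consecutive columns of the block that include neither end column of $G$. Identify all vertices to their left to form a vertex $u$, and all vertices to their right to form a vertex $v$. Discard loops and call the resulting graph $H$. Let $H'$ be obtained by also identifying $u$ with $v$. Let $p$ and $p'$ be the probabilities that the uniform spanning trees of $H$ and $H'$ contain a path from top to bottom that avoids the identified vertices. By (F2), $p'\le p\le\Pr(\text{open})$.

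The dual of $H$ is a grid with $W-1$ rows and $W$ columns, whose top and bottom rows are joined to one extra vertex. This is $H'$ turned through a right angle. The tree of $H$ lacks the required path exactly when its dual has a path from left to right that avoids the outer face. Thus $1-p=p'\le p$, which proves the claim.

Group the blocks into $10n$ consecutive *windows* of $q=\kappa/10$ blocks each. A window is *bad* if fewer than $q/4$ of its blocks are open. Openness is an increasing event, and different blocks have disjoint edge sets. By (F2), Hoeffding's bound applies as it does for independent events. Any given $j$ windows are therefore all bad with probability at most $e^{-jq/8}$. For fixed $\theta>0$,

$$\Pr(\text{at least }\theta n\text{ windows are bad})\le2^{10n}e^{-\theta\kappa n/80}.\tag{12}$$

Suppose that fewer than $\theta n$ windows are bad. Let $F\subseteq T$ be a spanning forest whose components form a plan. Call a window *crossed* if it contains a path of $F$ from top to bottom. Since $|T\setminus F|=n-1$, at most $\theta n+4n/q\le2\theta n$ windows are not crossed.

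Let a district $V'$ meet exactly the windows $a,\dots,b$. Suppose that $a+2\le i\le b-2$, and that windows $i-1$ and $i+1$ are crossed. Then $V'$ meets the paths in both windows, and so contains them. Any other district meeting window $i$ would be confined between these paths and would have at most $3s/10$ vertices. This is impossible, so $V'$ contains window $i$.

Now suppose that $V'$ meets a window $j$, and that all windows within distance 15 of $j$ are crossed. A district can contain at most 12 windows. If $b\ge j+16$, then $V'$ would contain the 13 windows $j+2,\dots,j+14$. Hence $b\le j+15$, and likewise $a\ge j-15$. It follows that $V'$ contains all the windows $a+2,\dots,b-2$, and is a band.

The districts that are not bands therefore lie in at most $62\theta n$ windows, each of size $s/10$. There are at most $9\theta n$ such districts.

Apply Lemma 3 to the forests of plans in which more than $9\theta n$ districts are not bands. By (11) and (12), these plans have target probability at most

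$$(4/3)^n(\log n)^{2n}\,2^{10n}e^{-\theta\kappa n/80}.$$

This tends to zero because $\log\log n=o(\kappa)$. Take $\theta=\varepsilon/9$. ∎

### B.2 Proof of Proposition 2

We first prove (b). Fix $0<\eta<\min\{\beta_0,\varepsilon\}$, and let $P$ be the measure from Lemma 2. By (4) and Lemma 4 with $j=0$, we have $Z_t\le n^{t+o(n)}$. Lemma 5 therefore applies with $M=n^{\eta n+o(n)}$.

Since $S\ge(n!)^{\beta_0}$, it gives $\hat P(1)\ge1/2$ with probability tending to one. On this event the algorithm terminates. Also $P(y)/\nu(y)\le n^{-(n-1)+\eta n}$ for every complete $y$, so on this event

$$\hat Z_{n-1}\ge n^{(1-\eta)n-o(n)}.$$

Let $\mathcal C$ be the set of complete histories whose plans have more than $(\beta+\varepsilon)n$ crossing districts. If, in addition, some particle belongs to $\mathcal C$, then

$$\hat\nu(\mathcal C)\ge\hat Z_{n-1}/S\ge n^{(1-\beta-\eta)n-o(n)}.$$

But (4), (5), and Lemma 4 give $\mathbb E\hat\nu(\mathcal C)\le n^{(1-\beta-\varepsilon)n+o(n)}$. Markov's inequality proves (b).

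For (a), we may assume $\varepsilon<1/2$. Along those $n$ for which $S\le(n!)^{\varepsilon^2/24}$, apply Lemma 6 and use $\beta\ge1/2$. Along the remaining $n$, apply (b) and use the fact that every band is crossing. ∎

### B.3 Proof of Proposition 3

Take $P=\tilde\pi$ in Lemma 5. The algorithm's weighted estimate is $\hat P(h)/\hat P(1)$, and $\hat P(1)>0$ implies termination. It is therefore enough to verify the hypothesis of the lemma with $n^3M/S\to0$.

For $x$ of length $t$, let $\Pi(x)$ be the target probability that a plan includes $V_1,\dots,V_t$. Every spanning forest of $R_t$ with $n-t$ components is obtained by deleting $n-t-1$ edges from a spanning tree. There are thus at most $\binom mn\tau(R_t)\le(es)^n\tau(R_t)$ such forests. By (11),

$$\Pi(x)\le(4es/3)^n\gamma(x).\tag{13}$$

In case (a), we have $\tilde\pi(x)\le\Pi(x)$, $\nu(x)\ge g^{-n}\gamma(x)$, and $Z_t\le n^{n+o(n)}$. Since $sg=\kappa W^{13/4}$, we may take $M=n^{n+o(n)}W^{4n}$.

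In case (b), the weights telescope to give $\nu(x)=\gamma(x)\ell(x)/\psi_0(x^-)$ for $t\ge1$. Histories with the same set of districts have the same completions, so $\tilde\pi(x)\le\Pi(x)/\psi_0(x)$. Also $\psi_0(x^-)\le\psi_0(x)$. By (13),

$$\tilde\pi(x)/\nu(x)\le g(4es/3)^n.$$

The sum of $1/\psi_0(x^-)$ over the histories with a given set of districts is the number of possible last districts, which is at most $n$. Each forest in $\mathcal F_{t+1}$ corresponds to at most $n$ sets, and $\ell\le2m$. Lemma 3 now gives

$$Z_t\le2mn^2|\mathcal F_{t+1}|/\tau(G)\le n^{o(n)}.$$

We may therefore take $M=n^{o(n)}W^{4n}$. In both cases $n^3M/S\to0$. ∎

### B.4 Proof of Proposition 4

Sum the inequality of Lemma 2 over the histories of length $n-2$, with $\eta=\varepsilon/2$. The normalizing constant of $\pi_{n-2}$ is then at least $n^{n-2-\varepsilon n/2}$.

A history of this length can lead to more than $(\beta+\varepsilon)n$ crossing districts only if it already has more than $(\beta+\varepsilon)n-2$. By Lemma 4 and $\gamma\le\gamma^+$, such histories have probability at most $n^{-(\beta+\varepsilon/2)n+o(n)}$ under $\pi_{n-2}$. A union bound over the $S\le n^{\beta n}$ particles completes the proof. ∎
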